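\documentclass[11pt]{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Val}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Samp}{\Pi^{\mathrm{samp}}}
\newcommand{\Mean}{\Pi^{\mathrm{mean}}}

\begin{document}
\setlength{\parskip}{2mm}
\setlength{\parindent}{0pt}

\title{Competing With Posterior Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well an individual sequence over $K\ge3$ symbols can be predicted when the benchmark is posterior sampling with the best prior in hindsight. Under the zero-one loss, and a mild condition that excludes degenerate priors, the minimax regret is $T^{1-2^{-K}}$ up to logarithmic factors. The $\sqrt T$ rate known for Beta priors thus gives way to $T^{7/8}$ for three symbols and $T^{15/16}$ for four, and an average regret of $\varepsilon$ takes $\varepsilon^{-2^K+o(1)}$ rounds. The exponent comes from a sharp bound on the number of affine functions needed to approximate a convex function along a path.
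\end{abstract}

\section{Introduction}

A Bayesian forecaster has to commit to a prior before seeing any data. If the data do not follow the model, the prior need not wash out, and two forecasters with the same model may keep disagreeing for the whole length of the sequence. One would like a method that predicts nearly as well as the best of them, whatever the sequence turns out to be.

Han, Rakhlin and Sridharan \cite{HRS} put forward this goal as an instance of regret against a set of \emph{strategies}. For the Bernoulli model and a two-parameter family of Beta priors, they showed that the expected number of mistakes can be kept within $O(\sqrt T)$ of that of the best prior. They named Bayesian procedures indexed by priors as a direction for further work, and they suggested that strategies with a small sufficient statistic should be manageable. In this paper we ask how far that program can go. We take the simplest model, independent draws from an unknown distribution on $K$ symbols, and drop the parametric restriction on the prior.

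The regret remains sublinear, but its exponent approaches one exponentially fast in $K$. For every $K\ge3$, we prove lower and upper bounds that match up to logarithmic factors at
$$T^{1-2^{-K}}.$$
Here the priors are only required to give every sequence probability at least $e^{-BT}$ for a constant $B$, and we also find the exact dependence on $B$. The usual curse of dimensionality would suggest that average regret $\varepsilon$ takes $\varepsilon^{-O(K)}$ rounds. The true number is $\varepsilon^{-2^K+o(1)}$.

Most work on Bayesian prediction of arbitrary sequences treats the Bayesian as the learner rather than the benchmark, and uses the logarithmic loss \cite{PLG,KakNg,Ryabko}. For that loss our question has a short answer. A mixture never assigns more probability to a sequence than its best component, so competing with all priors costs $O(\log T)$. Best-case regret bounds \cite{GMM} express a similar fact for other regularized methods. This argument breaks down when the posterior is used to make decisions that are scored by a different loss. The general tools for that case are covers in the pointwise metric between strategies \cite{CBL} and sequential complexities \cite{RST} on trees of sufficient statistics \cite[Section 4.1]{HRS}. We show that for our class neither gives a bound below $T/\sqrt{\log T}$. We know of no published rate for a nonparametric family of priors under the zero-one loss.

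Let us explain where the exponent comes from. The logarithm of a marginal likelihood is a convex function of the vector of counts. Approximating a Lipschitz convex function to constant accuracy on a $d$-dimensional ball of radius $L$ takes about $L^{d/2}$ parameters \cite{Bronshtein,GunSen}. A single sequence, however, only explores a path. How many tangent planes can a path of length $L$ make necessary? A parabola of bounded slope on an interval of length $L$ needs $L^{1/2}$ tangents, each accurate on a piece of length $L^{1/2}$. While the first coordinate crosses one piece, a second coordinate has time to sweep a range of length $L^{1/2}$, passing $L^{1/4}$ tangents of a narrower parabola. Continuing in this way gives $L^{1/2+1/4+\dots+2^{-d}}=L^{1-2^{-d}}$ tangent planes, and we prove that no function and no path need more. The boundary between two predictions has dimension $d=K-1$. A prior can therefore make $n\approx T^{1-2^{-d}}$ independent choices along one sequence, and the regret is $\sqrt{nT}$.

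Section~\ref{sec:main} defines the game and states the two main theorems. Section~\ref{sec:lower} constructs the priors and the sequences behind the lower bound. Section~\ref{sec:upper} gives the geometric lemma and the algorithm behind the upper bound. All proofs are in the Appendix.

\section{Minimax Regret and Bayesian Strategies}
\label{sec:main}

Fix $K\ge3$ and put $d=K-1$. Let $\Delta$ be the set of distributions on $[K]=\{1,\dots,K\}$, with vertices $e_1,\dots,e_K$. On round $t\in[T]$ the learner chooses $f_t\in\Delta$, sees $z_t\in[K]$, and pays $\ell(f_t,z_t)=1-f_t(z_t)$. This is the probability that a guess drawn from $f_t$ is wrong. A strategy $\pi$ maps each history $z_{1:t-1}$ to a point $\pi_t\in\Delta$. The minimax regret against a set $\Pi$ of strategies is
$$\Val_T(\Pi)=\inf_{\text{learner}}\ \max_{z_{1:T}}\left\{\sum_{t=1}^T\ell(f_t,z_t)-\inf_{\pi\in\Pi}\sum_{t=1}^T\ell(\pi_t,z_t)\right\}.$$
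Since the loss is linear, further randomization does not help the learner. Throughout, $c$ and $C$ are positive constants that depend only on $K$, and $T$ exceeds such a constant. We write $|\cdot|$ for the Euclidean norm.

Let $N\in\mathbb{Z}^K$ count the occurrences of each symbol in a history, and write $p^N=\prod_ip_i^{N_i}$, with $0^0=1$. A prior $\mu$ on $\Delta$ has posterior proportional to $p^N\mu(dp)$.

\begin{definition}
Let $\M_B$ be the set of priors that give probability at least $e^{-BT}$ to every sequence of length $T$. We associate two strategies with each $\mu\in\M_B$.
\begin{itemize}
\item \emph{Posterior sampling} \cite{Thompson} draws $p$ from the posterior and guesses its most likely symbol. That is, $\pi_t(i)$ is the posterior probability that $i=\arg\max_jp_j$, with ties going to the smallest index.
\item \emph{The posterior mean strategy} takes $\pi_t$ to be the posterior expectation of $p$.
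\end{itemize}
The resulting sets of strategies are denoted by $\Samp_B$ and $\Mean_B$.
\end{definition}

Set $B_0=6\log(100K)$ and
$$\rho_T(B)=\min\left\{T,\ B^{1/2-2^{-K}}\,T^{1-2^{-K}}\right\}.$$
Our main result is the following lower bound.

\begin{theorem}
\label{thm:lower}
For every $B\ge B_0$,
$$\Val_T(\Samp_B)\ \ge\ c\,\rho_T(B)/\log^{3/2}T .$$
The same bound holds for $\Mean_B$ if $B\ge B_0\log T$. In both cases it suffices to use finitely supported priors on $\{p:\min_ip_i\ge e^{-B}\}$.
\end{theorem}

The second theorem shows that neither exponent in $\rho_T(B)$ can be increased.

\begin{theorem}
\label{thm:upper}
For every $B\ge B_0$, both $\Val_T(\Samp_B)$ and $\Val_T(\Mean_B)$ are at most $C\rho_T(B)\log^{5/2}T$.
\end{theorem}

Two examples show how little the condition $\mu\in\M_B$ asks for.

\begin{example}[Priors with some interior mass]
If $\mu$ gives mass at least $e^{-T}$ to the set $\{p:\min_ip_i\ge1/(2K)\}$, then $\mu\in\M_{B_0}$. The rest of the mass may be placed anywhere. In particular, each prior of full support belongs to $\M_{B_0}$ for all large $T$.
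\end{example}

\begin{example}[Dirichlet priors]
If all parameters of a Dirichlet prior lie in $[1/T,T]$, every predictive probability is at least $1/((K+1)T^2)$, and so $B=O(\log T)$ suffices. The strategies of \cite[Section 4.2]{HRS} are the two-symbol version of the corresponding posterior mean strategies, because the posterior mode under $\mathrm{Beta}(\alpha,\beta)$ is the posterior mean under $\mathrm{Beta}(\alpha-1,\beta-1)$.
\end{example}

Table~\ref{tab:rates} lists the rates when $B$ is as in Theorem~\ref{thm:lower} and at most polylogarithmic in $T$. Its last column comes from Lemma~\ref{lem:shatter} below.

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
symbols & minimax regret & rounds for average regret $\varepsilon$ & log-size of a pointwise cover\\
\hline
$3$ & $T^{7/8}$ & $\varepsilon^{-8}$ & $\ge T$\\
$4$ & $T^{15/16}$ & $\varepsilon^{-16}$ & $\ge T^{3/2}$\\
$K$ & $T^{1-2^{-K}}$ & $\varepsilon^{-2^K}$ & $\ge T^{(K-1)/2}$
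\end{tabular}
\caption{Competing with Bayesian strategies (fixed $K$, up to logarithmic factors)}
\label{tab:rates}
\end{table}

\section{Competing with Finitely Supported Priors}
\label{sec:lower}

The lower bound has three parts. We store many bits in a prior, find a path of counts that visits many of them, and show that a random sequence can follow this path without giving the learner any advantage.

\subsection{Storing Bits in a Prior}

For $N\in\R^K$ define
$$S(N)=3N_1-2(N_2+\dots+N_K),\qquad x(N)=(N_2,\dots,N_K)\in\R^d .$$
All the priors below guess $1$ well above the hyperplane $S=0$ and guess $2$ well below it. On the hyperplane, each one follows its own table of guesses.

\begin{lemma}
\label{lem:priors}
Let $\beta\ge\log(100K)$ and $h>0$. Let $A_1,\dots,A_n$ be affine functions on $\R^d$ with $\|\nabla A_j\|_\infty\le\beta$. There are priors $\mu_\sigma$, $\sigma\in\{1,2\}^n$, with $2n$ atoms each, such that every atom satisfies $\min_ip_i\ge e^{-6\beta}$ and $\max(p_1,p_2)\ge1-2Ke^{-\beta}$. Posterior sampling from $\mu_\sigma$ guesses only $1$ or $2$, and at counts $N$ it behaves as follows.
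\begin{enumerate}
\item[(a)] With probability at least $1-e^{-h}$, it guesses $1$ if $S(N)\ge2h$, and $2$ if $S(N)\le-2h$.
\item[(b)] If $S(N)=0$ and $A_j(x(N))\ge A_{j'}(x(N))+h$ for all $j'\ne j$, it guesses $\sigma_j$ with probability at least $1-2ne^{-h}$.
\item[(c)] Changing $\sigma_j$ from $2$ to $1$ does not decrease the probability of guessing $1$.
\end{enumerate}
\end{lemma}

A first consequence is that the general tools mentioned in the Introduction do not suffice.

\begin{lemma}
\label{lem:shatter}
There are $n\ge c(T/\log T)^{d/2}$ count vectors $N^1,\dots,N^n$, each of total count less than $T$, with the following property. For every $\sigma\in\{1,2\}^n$, some strategy in $\Samp_{B_0}$ guesses $\sigma_j$ at $N^j$ with probability at least $3/4$, for all $j$.
\end{lemma}

A cover that is accurate to $1/5$ on all histories at once must therefore have $2^n$ elements. Likewise, by repeating $\min(n,T)$ of these vectors equally often, we see that the Rademacher complexity on arbitrary trees of count vectors is at least $c\sqrt{T\min(n,T)}$. Both approaches give at best $T/\sqrt{\log T}$ for three symbols, and nothing sublinear for four.

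\subsection{A Path Through Many Bits}

An actual sequence cannot jump between the vectors of Lemma~\ref{lem:shatter}. We use instead the nested sweeps described in the Introduction. For an integer $b\ge1$ and an even integer $m\ge2$, let
$$W_{d+1}=m,\qquad W_i=bW_{i+1}^2\quad(i\le d),\qquad\text{so that}\qquad W_1=b^{2^d-1}m^{2^d}.$$
For $0\le k\le W_1/2$, define a path $y(k)\in\R^d$ and a norm on $\R^d$ by
\begin{equation}
\label{eq:path}
y_i(k)=\operatorname{dist}(k,W_i\mathbb{Z}),\qquad\|y\|_*^2=\sum_{i=1}^d(y_i/W_{i+1})^2 .
\end{equation}
Note that $y_1(k)=k$, and that each coordinate moves by at most one per step.

\begin{lemma}
\label{lem:sweep}
There are $n=2^{-d}W_1/m$ multiples $k_1,\dots,k_n$ of $m$ in $[0,W_1/2-m]$ such that $\|y(k_j)-y(k_{j'})\|_*\ge1$ whenever $j\ne j'$.
\end{lemma}

\subsection{Steering the Counts}

It remains to move the counts along a copy of this path in the hyperplane $S=0$. The difficulty is that the outcomes which do the steering are also scored. If they were deterministic, the learner would guess them perfectly while the Bayesian strategies made linearly many mistakes.

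We avoid this by drawing each outcome from a distribution for which the Bayesian guess is already optimal. Near the hyperplane, symbols $1$ and $2$ are equally likely, so either guess is optimal, and the frequency of symbol $3$ moves the counts up or down. Above the hyperplane the distribution may favor $1$, and below it the distribution may favor $2$. A short excursion to each side then produces any small displacement at no cost. Between excursions, the adversary tosses a fair coin on $\{1,2\}$. The prior chosen in hindsight stores in $\sigma_j$ the majority of the coins tossed near $y(k_j)$, which the learner cannot know in advance. The Appendix turns this into a proof of Theorem~\ref{thm:lower}.

\section{Competing with General Priors}
\label{sec:upper}

\subsection{Convex Functions Along a Path}

A \emph{path of length at most $L$} is a finite sequence of points with $\sum_t|x_{t+1}-x_t|\le L$. The next lemma holds in every dimension $d\ge1$.

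\begin{lemma}
\label{lem:convex}
Let $F:\R^d\to\R$ be convex and $1$-Lipschitz, and let $0<\alpha\le L$. For every path of length at most $L$, there are at most
$$C_d\,(L/\alpha)^{1-2^{-d}}$$
affine minorants of $F$ whose maximum is at least $F-\alpha$ at every point of the path.
\end{lemma}

The bound is sharp up to the constant. To see this, take $b=1$ in \eqref{eq:path}. The function $\|y\|_*^2$ on the box $\prod_i[0,W_i/2]$ extends to a $\sqrt d$-Lipschitz convex function on $\R^d$. An affine function within $1/5$ of it at two of the points $y(k_j)$ exceeds it at their midpoint. Hence $2^{-d}W_1^{1-2^{-d}}$ minorants are needed on a path of length $O(W_1)$.

For $d=1$, Lemma~\ref{lem:convex} is the classical bound for polygonal approximation (see \cite{Rote}). Our proof borrows the packing argument for Macbeath regions \cite{ELR,AFM} and Minty's device of adding a point to its subgradient \cite{Minty}. The new step is to pack the regions at $d+1$ scales, each the square of the previous one, and to show that every region is large at one of these scales.

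\subsection{Posterior Odds}

The log posterior odds of one guess against another are a difference of two convex functions of $K$ counts. Applying Lemma~\ref{lem:convex} in dimension $K$ would give the exponent $1-2^{-(K+1)}$, so we need to save one dimension. We use the fact that, along a known direction, one of the two functions increases and the other decreases. Let $[a]_\Lambda$ denote $a$ clipped to $[-\Lambda,\Lambda]$.

\begin{lemma}
\label{lem:odds}
Let $1\le\Lambda\le L$, $0<\alpha\le1$ and $u\in\R^{d+1}\setminus\{0\}$. There is a set $\mathcal H$ of functions on $\R^{d+1}$ with
$$\log|\mathcal H|\le C_d\,\frac{\Lambda}{\alpha}\left(\frac L\alpha\right)^{1-2^{-d}}\log^2\frac{2L}{\alpha}$$
and the following property. Suppose $F_+,F_-:\R^{d+1}\to\R$ are convex and $1$-Lipschitz, $F_+$ is nondecreasing along $u$, and $F_-$ is nonincreasing along $u$. Then on every path of length at most $L$ in $\{|x|\le L\}$, some member of $\mathcal H$ is within $\alpha$ of $[F_+-F_-]_\Lambda$.
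\end{lemma}

\subsection{The Algorithm}

To treat both kinds of strategies together, fix $G\in\R^K$ and let $\pi^{\mu,G}$ be the strategy that draws $p$ from the posterior and guesses $\arg\max_i(\log p_i+G_i)$. Posterior sampling is the case $G=0$, and the posterior mean strategy is an average over $G$.

\begin{lemma}
\label{lem:cover}
Let $B_0\le B\le T$, $\|G\|_\infty\le\log T$ and $1/T\le\alpha\le1$. There is a set $\mathcal E_\alpha$ of $\R^K$-valued strategies with
$$\log|\mathcal E_\alpha|\le C\,(BT)^{1-2^{-d}}\alpha^{-2+2^{-d}}\log^5T$$
such that, for every $\mu\in\M_B$ and every sequence, some $\pi\in\mathcal E_\alpha$ satisfies $\|\pi_t-\pi_t^{\mu,G}\|_\infty\le C\alpha$ on all rounds of that sequence.
\end{lemma}

The approximating strategy may depend on the sequence, as in the covers of \cite{HRS,RST}. This is why Lemma~\ref{lem:shatter} is no obstacle. Since the power of $1/\alpha$ is below two, chaining exponential weights across scales, as in \cite{CBL,GaiGer}, proves Theorem~\ref{thm:upper}.

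The resulting algorithm is not efficient, and we do not know whether the same rate can be attained in polynomial time. It would also be interesting to find the exponent for Markov models, where the transition graph limits how the counts can be steered.

\newpage
\appendix
\section{Proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:priors}}]
Index the coordinates of $\R^d$ by $2,\dots,K$. Put
$$g^j=\nabla A_j-\beta\,(2,5,\dots,5),\qquad s_j=\sum_{i=2}^Ke^{g^j_i}.$$
Then $g^j_2\in[-3\beta,-\beta]$ and $g^j_i\in[-6\beta,-4\beta]$ for $i\ge3$. Hence $e^{-3\beta}\le s_j\le Ke^{-\beta}\le1/100$. By the intermediate value theorem, the equation $r^{2/3}(1-r)=s_j$ has roots
$$r_{j,1}\in[1-2s_j,1]\qquad\text{and}\qquad r_{j,2}\in[s_j^{3/2},s_j].$$
In particular $r_{j,1}/r_{j,2}\ge e^3$. For $a\in\{1,2\}$ and $r=r_{j,a}$, define
$$p^{j,a}=\left(r,\ r^{-2/3}e^{g^j_2},\ \dots,\ r^{-2/3}e^{g^j_K}\right).$$
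Its coordinates sum to one and are at least $e^{-6\beta}$. We have $p^{j,1}_1\ge1-2Ke^{-\beta}$. Also $p^{j,2}_1\le Ke^{-\beta}$ and $p^{j,2}_i\le e^{-\beta}p_2^{j,2}$ for $i\ge3$, so $p^{j,2}_2\ge1-2Ke^{-\beta}$. Thus the most likely symbol of $p^{j,a}$ is $a$.

Let $\mu_\sigma$ give $p^{j,a}$ a weight proportional to $\exp(A_j(0)-h\mathbf 1\{a\ne\sigma_j\})$. The likelihood of this atom is $r_{j,a}^{S(N)/3}\exp\ip{g^j}{x(N)}$. Its posterior weight is therefore proportional to
$$r_{j,a}^{S(N)/3}\exp\big(A_j(x(N))-h\mathbf 1\{a\ne\sigma_j\}\big).$$
If $S(N)\ge2h$, the weight of $(j,1)$ is at least $e^h$ times that of $(j,2)$ for every $j$. The reverse holds if $S(N)\le-2h$. This proves (a). Under the assumption of (b), the weight of $(j,\sigma_j)$ is at least $e^h$ times that of any other atom. Finally, the change in (c) raises the unnormalized weight of $(j,1)$, lowers that of $(j,2)$, and leaves the others as they were.
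\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:shatter}}]
Let $h=(K+3)\log T$. Let $x^1,\dots,x^n$ be the points of $[0,T/(2K)]^d$ whose coordinates are multiples of $3\lceil\sqrt{hT}\rceil$. Then $c(T/\log T)^{d/2}\le n\le T^d$. Each $x^j$ equals $x(N^j)$ for a count vector $N^j$ with $S(N^j)=0$ and total count less than $T$. The functions $A_j(x)=(|x|^2-|x-x^j|^2)/T$ are affine with $\|\nabla A_j\|_\infty\le1$, and $A_j(x^j)-A_{j'}(x^j)\ge h$ for $j'\ne j$. Apply Lemma~\ref{lem:priors}(b) with $\beta=B_0/6$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:sweep}}]
Consider the numbers $k=\sum_{i=1}^dc_iW_{i+1}$ with integer digits $0\le c_i<W_i/(2W_{i+1})$. Each upper limit is an integer, so there are $2^{-d}W_1/m$ choices of digits. Since $c_iW_{i+1}\le W_i/2-W_{i+1}$, downward induction on $i$ gives $\sum_{l\ge i}c_lW_{l+1}\le W_i/2-m$. The terms with $l<i$ are multiples of $W_i$, and hence
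$$y_i(k)=\sum_{l\ge i}c_lW_{l+1}.$$
Given two different choices of digits, let $i$ be the largest index at which they differ. The two values of $y_i$ then differ by at least $W_{i+1}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
\emph{Constants.} Put $\gamma=1/(50K)$, $\kappa=\gamma/(45K)$, and
$$q^\star=\left(\tfrac25,\ \tfrac25,\ \tfrac1{5(K-2)},\dots,\tfrac1{5(K-2)}\right),\qquad u=\gamma(e_1+e_2-2e_3).$$
Then $S(q^\star)=0$ and $S(u)=5\gamma$. More generally, $S(v)=5v_1$ whenever the coordinates of $v$ sum to zero. Define a linear map $\Psi:\R^d\to\R^K$ by
$$\Psi y=y_1q^\star+\kappa\sum_{i=2}^dy_i(e_{i+1}-e_2).$$
The map $My=x(\Psi y)$ is invertible, since its last $d-1$ columns span the vectors of sum zero and its first column has sum $3/5$. Choose $\delta\in(0,\kappa]$, depending only on $K$, such that $\|x\|_\infty\le\delta$ implies $|M^{-1}x|\le1/12$.

Let $h=3\log T$. Let $P$ be the smallest integer with $P\ge C_\star\log T$ and $P\equiv4\pmod 5$, where $C_\star$ is sufficiently large in terms of $K$. Then $D=6P+1$ is divisible by $5$. Put $\beta=B/6$. Take a positive integer $b\le\beta$ and an odd positive integer $w$, and let $m=4dw$. We fix $b$ and $w$ at the end, subject to $W_1\le T/D$.

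Divide the first $DW_1/2$ rounds into \emph{epochs} $k=0,\dots,W_1/2-1$ of length $D$. The target for the counts after $Dk$ rounds is
$$\bar N(k)=D\,\Psi y(k).$$
Its coordinates sum to $Dk$, it satisfies $S(\bar N(k))=0$, and $\bar N_1(k)=2Dk/5$ is an integer. With $k_j$ from Lemma~\ref{lem:sweep}, \emph{window $j$} consists of the epochs $k_j+1,\dots,k_j+w$. The $n\le T$ windows are disjoint.

\emph{The priors.} Writing $Y=M^{-1}x/D$, let
$$A_j(x)=3h\left(\|Y\|_*^2-\|Y-y(k_j)\|_*^2\right).$$
This function is affine. Its derivative in $Y_i$ is $6h\,y_i(k_j)/W_{i+1}^2\in[0,3hb]$, so $\|\nabla A_j\|_\infty\le Chb/D\le\beta$ for large $C_\star$. Lemma~\ref{lem:priors} gives priors $\mu_\sigma\in\M_B$. Denote their sampling strategies by $\pi^\sigma$.

Suppose $k$ lies in window $j$ and $\|N-\bar N(k)\|_\infty\le\delta P$. For $x=x(N)$,
$$\|Y-y(k_j)\|_*\le|Y-y(k)|+\|y(k)-y(k_j)\|_*\le\tfrac1{12}+\sqrt d\,w/m\le\tfrac13 .$$
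By Lemma~\ref{lem:sweep}, $\|Y-y(k_{j'})\|_*\ge2/3$ for $j'\ne j$. Hence
\begin{equation}
\label{eq:margin}
A_j(x(N))\ge A_{j'}(x(N))+h\qquad\text{for all }j'\ne j .
\end{equation}

\emph{The sequence.} The first outcome of each epoch is a fair coin on $\{1,2\}$. Let $N'$ be the counts just after the coin of epoch $k$, and put
$$v=\frac{\bar N(k+1)-N'}{P}-6q^\star .$$
The coordinates of $v$ sum to zero. Let $(v^+,v^-)=(v,0)$ if $v_1\ge v_2$, and $(v^+,v^-)=(0,v)$ otherwise. The rest of the epoch consists of six phases of $P$ independent draws each, from
$$q^\star+u,\qquad q^\star+v^+,\qquad q^\star-u,\qquad q^\star-u,\qquad q^\star+v^-,\qquad q^\star+u .$$
Given $N'$, the expected counts at the end of the epoch are exactly $\bar N(k+1)$.

We say that the epoch \emph{fails} if, at some time during these phases, some count differs from its conditional mean given $N'$ by more than $\delta P$. Once a failed epoch has ended, and also after the last epoch, all outcomes are fair coins on $\{1,2\}$.

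If no earlier epoch has failed, epoch $k$ starts within $\delta P$ of $\bar N(k)$ in each coordinate. Since $\|\bar N(k+1)-\bar N(k)-Dq^\star\|_\infty\le DK\kappa$, it follows that
$$\|v\|_\infty\le(DK\kappa+1+\delta P)/P\le9K\kappa=\gamma/5 .$$
The six vectors above are therefore distributions, each with its largest coordinate at $1$ or $2$. By Hoeffding's inequality and a union bound, the probability that some epoch fails is at most $2KTe^{-\delta^2P/3}\le T^{-3}$.

Let $q_t$ be the distribution of $z_t$ given the past. We claim that if no epoch fails, then
\begin{equation}
\label{eq:free}
\ip{\pi^\sigma_t}{q_t}\ge\max_iq_t(i)-T^{-3}\qquad\text{for all $t$ and all $\sigma$.}
\end{equation}
Outside the second and fifth phases, symbols $1$ and $2$ are both most likely under $q_t$, and $\pi^\sigma$ guesses one of them. In the second phase, symbol $1$ is most likely. Using $|S(v)|\le\gamma$, throughout that phase
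$$S(N)\ge5\gamma P-\gamma P-10\delta P-3\ge2h .$$
Here $10\delta P$ accounts for the error at the start of the epoch and the deviation within it, and $3$ accounts for the coin. In the fifth phase, symbol $2$ is most likely, and $S(N)\le-2h$ in the same way. Now \eqref{eq:free} follows from Lemma~\ref{lem:priors}(a).

\emph{The regret.} Call the first outcome of an epoch in a window a \emph{window coin}. We may draw all window coins before the game. Let $\hat\sigma_j$ be the majority of the $w$ coins of window $j$. Every learner satisfies $\E f_t(z_t)\le\E\max_iq_t(i)$. Therefore
$$\Val_T(\Samp_B)\ge\sum_{t=1}^T\Gamma_t,\qquad\text{where}\quad\Gamma_t=\E\left[\pi^{\hat\sigma}_t(z_t)-\max_iq_t(i)\right].$$
If $z_t$ is not a window coin, it has distribution $q_t$ given the past and all window coins. These determine $\pi_t^{\hat\sigma}$, so \eqref{eq:free} gives $\Gamma_t\ge-2T^{-3}$.

Now let $z_t$ be the coin of an epoch $k$ in window $j$. Condition on the past and on all other window coins. The coin $z_t$ is still fair. Let $\mathsf{Tie}$ be the event that the other $w-1$ coins of window $j$ are evenly split. Outside $\mathsf{Tie}$, the vector $\hat\sigma$ does not depend on $z_t$, and the conditional mean of $\pi_t^{\hat\sigma}(z_t)$ is $1/2$. On $\mathsf{Tie}$ we have $\hat\sigma_j=z_t$, and the conditional mean is at least $1/2$ by Lemma~\ref{lem:priors}(c). If in addition no epoch has yet failed and the counts before round $t$ satisfy $S(N)=0$, it is at least $1-2T^{-2}$, by \eqref{eq:margin} and Lemma~\ref{lem:priors}(b).

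We next bound the probability of this last case. The event $\mathsf{Tie}$ has probability at least $c/\sqrt w$. Condition on the window coins and on the history up to and including the coin of epoch $k-1$, and suppose that no epoch before $k-1$ has failed. The number of ones in the next $6P$ rounds is a sum of independent Bernoulli variables with the integer mean $\bar N_1(k)-N_1'$. If it equals its mean, then $S(N)=0$ at the start of epoch $k$. By a theorem of Darroch \cite{Darroch}, when a sum of independent Bernoulli variables has an integer mean, that mean is a most likely value. By Chebyshev's inequality, its probability is then at least $c/\sqrt P$. Subtracting the probability of a failure, we obtain $\Gamma_t\ge c/\sqrt{wP}-CT^{-2}$.

There are $nw$ window coins, and $n=2^{-d}W_1/m$. Summing over all rounds,
\begin{equation}
\label{eq:total}
\Val_T(\Samp_B)\ge\frac{c\,W_1}{\sqrt{mP}}-\frac CT .
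\end{equation}

\emph{The parameters.} Let $b$ be the largest integer with $b\le\beta$ and $b^{2^d-1}(4d)^{2^d}\le T/D$. Then let $w$ be the largest odd integer with $W_1\le T/D$. Both are positive for large $T$, and $W_1\ge3^{-2^d}T/D$. If $b=\lfloor\beta\rfloor$, then
$$m\le\big(T/b^{2^d-1}\big)^{2^{-d}}\le CT^{2^{-d}}B^{-1+2^{-d}}.$$
Otherwise $b^{2^d-1}m^{2^d}\le T/D<(2b)^{2^d-1}(4d)^{2^d}$, so $m\le8d$. In both cases $T/\sqrt m\ge c\rho_T(B)$. As $D$ and $P$ are $O(\log T)$, the bound for $\Samp_B$ follows from \eqref{eq:total}.

Finally, every atom of $\mu_\sigma$ puts mass at least $1-2Ke^{-\beta}$ on its most likely symbol. The posterior mean strategy of $\mu_\sigma$ is thus within $2Ke^{-\beta}$ of $\pi^\sigma$ in each coordinate. For $B\ge B_0\log T$ this is at most $1/T$, so the two total losses differ by at most one.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:convex}}]
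By rescaling the argument and the value of $F$ by the same factor, we may assume that $\alpha=28$. In this proof, constants depend only on $d$.

\emph{An ellipsoid at each point.} For $x\in\R^d$ let
$$D_x=\{g:\ F(y)\ge F(x)-1+\ip{g}{y-x}\text{ for all }y\}.$$
This is a nonempty compact convex subset of the unit ball. John's theorem \cite{John}, applied in its affine hull, gives a point $g_x$ and a centered, possibly degenerate, ellipsoid $E_x$ with
$$g_x+E_x\subseteq D_x\subseteq g_x+dE_x .$$
Write $|v|_x=\max_{w\in E_x}\ip wv$ and $a_x(y)=F(x)-1+\ip{g_x}{y-x}$. We claim that
\begin{align}
F(y)-a_x(y)&\ge|y-x|_x&&\text{for all }y,\label{eq:below}\\
F(y)-a_x(y)&\le2&&\text{if }|y-x|_x\le1/(4d).\label{eq:above}
\end{align}
The first inequality restates $g_x+E_x\subseteq D_x$. In particular, $a_x$ is a minorant of $F$.

For the second, let $v=y-x$, take subgradients $g^0$ at $x$ and $g^1$ at $y$, and let $\eta=F(x)-F(y)+\ip{g^1}v\ge0$. This is the amount by which the tangent at $y$ falls below $F$ at $x$. Note that $\ip{g^1-g^0}v\ge\eta$. If $\eta>1$, a convex combination of the two tangents shows that $g=g^0+(g^1-g^0)/\eta$ lies in $D_x$. Since $g^0\in D_x$ too, we would get $1\le\ip{g-g^0}v\le2d|v|_x\le1/2$. Hence $\eta\le1$, and so $g^1\in D_x$. Then
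$$F(y)\le F(x)+\ip{g^1}v\le a_x(y)+1+d|v|_x,$$
which proves \eqref{eq:above}.

\emph{Regions to be packed.} For $R\ge1$ define
$$Z_x(R)=\left\{\frac{x+v}R+g_x+w:\ \ |v|_x\le\frac1{8d},\ \ |v|\le R,\ \ w\in\tfrac12E_x\right\}.$$
We show that
\begin{equation}
\label{eq:overlap}
Z_x(R)\cap Z_y(R)\ne\emptyset\quad\Longrightarrow\quad F(y)-a_x(y)\le28 .
\end{equation}
Let a common point be given by $(v,w)$ for $x$ and by $(v',w')$ for $y$. Put $x'=x+v$ and $y'=y+v'$, and consider the affine functions
$$l(z)=a_x(z)+\ip w{z-x},\qquad l'(z)=a_y(z)+\ip{w'}{z-y}.$$
By \eqref{eq:below}, $\frac12(F-a_x)\le F-l\le\frac32(F-a_x)$ everywhere, and likewise for $l'$ and $a_y$. The two expressions for the common point give $\nabla l-\nabla l'=(y'-x')/R$. Hence $(l-l')(y')\ge(l-l')(x')$, which rearranges to
$$(F-l)(y')\le(F-l')(y')+(F-l)(x')-(F-l')(x')\le3+3-0 .$$
The last step uses \eqref{eq:above}. It follows that $(F-a_x)(y')\le12$.

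The affine function $\psi=a_y+2-a_x$ therefore satisfies $\psi(y')\le14$. By \eqref{eq:above} applied at $y$, we have $\psi\ge F-a_x\ge0$ at both $y$ and $y+2v'$. Their midpoint is $y'$, so $F(y)-a_x(y)\le\psi(y)\le28$. This proves \eqref{eq:overlap}.

Go through the path in order, and select a point $y$ if $F(y)-a_x(y)>28$ for every previously selected $x$. The minorants $a_x$ of the selected points approximate $F$ as required. It remains to count them.

\emph{Counting.} By \eqref{eq:overlap}, for each $R$ the sets $Z_x(R)$ of the selected points are disjoint. Each lies within distance $2$ of $x/R$, and the points $x/R$ lie on a path of length at most $L/R$. Thus
\begin{equation}
\label{eq:volume}
\sum_{x\text{ selected}}\operatorname{vol}Z_x(R)\le CL/R\qquad\text{for }1\le R\le L .
\end{equation}
Let $\xi=L^{2^{-d}}$ and $R_k=\xi^{2^k}$ for $k=0,\dots,d$, so that $R_d=L$. Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be the semi-axes of $E_x$, and set $\lambda_{d+1}=0$. The \emph{type} of $x$ is the smallest $k\in\{0,\dots,d\}$ with $\lambda_{k+1}\le1/R_k$.

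Let $x$ have type $k$. The convex set $Z_x(R_k)$ contains a segment centered at $x/R_k+g_x$ along each principal axis of $E_x$. For $j\le k$, varying $w$ gives a segment of half-length $\lambda_j/2\ge1/(2R_{j-1})$. For $j>k$ we have $\lambda_j\le1/R_k$, and varying $v$ gives a segment of half-length $1/(8d)$. The segments are orthogonal, so
$$\operatorname{vol}Z_x(R_k)\ge\frac{c}{R_0R_1\cdots R_{k-1}}=\frac{c\,\xi}{R_k}.$$
By \eqref{eq:volume} with $R=R_k$, at most $CL/\xi$ selected points have type $k$. Summing over the $d+1$ types completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:odds}}]
Use orthonormal coordinates $(x,s)\in\R^d\times\R$, with $s$ increasing along $u$. Let
$$U=\max(F_+,\ F_--\Lambda),\qquad V=\max(F_+-\Lambda,\ F_-).$$
These functions are convex and $1$-Lipschitz, and $U-V=[F_+-F_-]_\Lambda$ is nondecreasing in $s$. After subtracting a common constant, we may assume that $U(0,0)=0$.

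Put $\gamma=\alpha/(8\Lambda)$. Let $\mathcal T$ consist of $0$ and of all numbers $\pm(1-\gamma)^j$, $j=0,1,\dots$, of absolute value at least $\gamma/(2L)$. Then $|\mathcal T|\le C(\Lambda/\alpha)\log(2L/\alpha)$. Define
$$U_\tau(x)=\min_{|s|\le L}\{U(x,s)-\tau s\},\qquad\hat U(x,s)=\max_{\tau\in\mathcal T}\{U_\tau(x)+\tau s\},$$
and define $V_\tau$ and $\hat V$ in the same way. We first prove that
\begin{equation}
\label{eq:slices}
\big|(\hat U-\hat V)-(U-V)\big|\le\alpha/2\qquad\text{whenever }|s|\le L .
\end{equation}
Fix $x$, and regard all functions as functions of $s\in[-L,L]$.

\emph{Points with $|F_+(s)-F_-(s)|\le\Lambda$.} Here $U(s)=F_+(s)$. To the right of $s$ we have $U\ge F_+(s)$, and to the left we have $U\ge F_-(s)-\Lambda$. Hence $U(s)-\min U\le2\Lambda$. Take a tangent to $U$ at $s$, with slope $\tau^\star\in[-1,1]$. If $|\tau^\star|\le\gamma/L$, then $\hat U(s)\ge\min U\ge U(s)-2\gamma$. Otherwise $r\tau^\star\in\mathcal T$ for some $r\in[1-\gamma,1]$. Adding $r$ times the tangent to $(1-r)\min U$ gives a minorant of $U$ with that slope, so $\hat U(s)\ge U(s)-2\gamma\Lambda$. In both cases $0\le U(s)-\hat U(s)\le\alpha/2$. The same holds for $V$, and \eqref{eq:slices} follows at these points.

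\emph{Monotonicity.} For a continuous function $f$ on a compact set $I\subset\R$, write $f^*(\tau)=\max_{s\in I}\{\tau s-f(s)\}$. If $f-g$ is nondecreasing on $I$, then $g^*-f^*$ is nondecreasing. Indeed, for $\tau\le\tau'$ choose $r,r'\in I$ with
$$f^*(\tau')+g^*(\tau)=\tau'r+\tau r'-f(r)-g(r').$$
If $r\le r'$, then $\tau'r+\tau r'\le\tau r+\tau'r'$. If $r>r'$, then $f(r)+g(r')\ge f(r')+g(r)$. Either way the expression is at most $f^*(\tau)+g^*(\tau')$, as claimed. Applying this fact first on $[-L,L]$ and then on $\mathcal T$ shows that $\hat U-\hat V$ is nondecreasing in $s$.

\emph{The remaining points.} Suppose $F_+(s)-F_-(s)>\Lambda$; the other case is symmetric. If this inequality holds on all of $[-L,L]$, then $U=V+\Lambda$ and $\hat U=\hat V+\Lambda$. Otherwise $F_+(s_0)-F_-(s_0)=\Lambda$ for some $s_0\in[-L,s]$, and
$$(\hat U-\hat V)(s)\ge(\hat U-\hat V)(s_0)\ge\Lambda-\alpha/2 .$$
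Also $\hat U\le\hat V+\Lambda$, because $U\le V+\Lambda$. This completes the proof of \eqref{eq:slices}.

Each $U_\tau$ and $V_\tau$ is a convex $1$-Lipschitz function on $\R^d$, of absolute value at most $3L$ at the origin. Apply Lemma~\ref{lem:convex} to each of them, with accuracy $\alpha/8$, on the projection of the path to $\R^d$. Keep only the minorants that attain this accuracy at some point of the projected path. Their slopes have norm at most $1$ and their intercepts lie in $[-6L,6L]$. Round all coefficients to multiples of $\alpha/(8(d+1)L)$, which changes values on the ball by at most $\alpha/8$. Substituting the resulting maxima for $U_\tau$ and $V_\tau$ changes $\hat U-\hat V$ by at most $\alpha/2$ on the path.

Let $\mathcal H$ consist of all functions that can be obtained in this way. Each is specified by at most $C|\mathcal T|(L/\alpha)^{1-2^{-d}}$ coefficients, and each coefficient takes at most $CL^2/\alpha$ values.
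\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:cover}}]
For the current counts $N$, let $n_i=0$ if $N_i=0$, and otherwise let $n_i$ be the power of two with $n_i\le N_i<2n_i$. A \emph{stage} is a maximal run of rounds on which $(n_1,\dots,n_K)$ is constant. There are at most $C\log T$ stages. Fix one, and put
$$\bar n_i=\max(n_i,1),\qquad Q=(B+1+\log T)\,T .$$

Discard from the prior all $p$ such that $p_i^{n_i}<e^{-BT}/T$ for some $i$. Every history has probability at least $e^{-BT}$ under $\mu$, so the discarded set has posterior mass at most $1/T$ throughout the stage. For the remaining $p$, let $\phi_i=\max(\log p_i+G_i,-Q)$. Then $|\bar n_i\phi_i|\le Q$ for all $i$, and the truncation at $-Q$ has no effect when $n_i>0$. Hence, up to a factor that does not depend on $p$, the likelihood equals $e^{\ip\theta x}$, where
$$\theta_i=\frac{\bar n_i\phi_i}{KQ},\qquad x_i=\frac{KQN_i}{\bar n_i}.$$
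We have $|\theta|\le1$. During the stage, each $x_i$ is nondecreasing and stays in $[0,2KQ]$. Thus $x$ follows a path of length at most $L=2K^2Q$ in the ball of radius $L$.

Let $\Theta_i$ be the set of remaining $p$ that lead to the guess $i$, and let
$$F_i(x)=\log\left(\eta+\int_{\Theta_i}e^{\ip\theta x}\,d\mu\right).$$
The constant $\eta>0$ only serves to keep $F_i$ finite. For small enough $\eta$, throughout the stage, $\pi_t^{\mu,G}(i)$ is within $2/T$ of
\begin{equation}
\label{eq:softmax}
\Big(1+\sum_{j\ne i}e^{F_j(x)-F_i(x)}\Big)^{-1}.
\end{equation}
Clipping the differences $F_j-F_i$ at $\Lambda=\log T$ changes \eqref{eq:softmax} by at most $K/T$. Perturbing each of them by at most $\alpha$ changes it by at most $\alpha$.

Each $F_i$ is convex and $1$-Lipschitz on $\R^K$. For $u=e_j/\bar n_j-e_i/\bar n_i$, the product $\ip\theta u=(\phi_j-\phi_i)/(KQ)$ is nonnegative on $\Theta_j$ and nonpositive on $\Theta_i$. So $F_j$ is nondecreasing and $F_i$ is nonincreasing along $u$, and Lemma~\ref{lem:odds} applies to $[F_j-F_i]_\Lambda$. The direction $u$ and the point $x$ are determined by the history and do not depend on $\mu$.

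A member of $\mathcal E_\alpha$ is specified by one index into $\mathcal H$ for each stage number and each ordered pair $(i,j)$. On each round it evaluates \eqref{eq:softmax}, with the chosen functions in place of the differences. Since $L\le CBT\log T$ and $\log(2L/\alpha)\le C\log T$, Lemma~\ref{lem:odds} gives the stated bound on $\log|\mathcal E_\alpha|$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
The regret never exceeds $T$, and $\rho_T(B)=T$ for $B\ge T$. We may therefore assume that $B\le T$. Fix $G$ with $\|G\|_\infty\le\log T$. We first compete with $\{\pi^{\mu,G}:\mu\in\M_B\}$.

As in \cite{CutOra}, extend the loss to $f\in\R^K$ by
$$\tilde\ell(f,z)=1-f(z)+\min_{q\in\Delta}\|f-q\|_\infty .$$
This function is convex, is $2$-Lipschitz for $\|\cdot\|_\infty$, and equals $\ell$ on $\Delta$. A point $q\in\Delta$ nearest to $f$ satisfies $\ell(q,z)\le\tilde\ell(f,z)$ for all $z$. It is therefore enough to produce $f_t\in\R^K$ with small regret under $\tilde\ell$.

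Let $J=\lfloor\log_2T\rfloor$. For $1\le j\le J$, let $\mathcal E^j$ be the set of Lemma~\ref{lem:cover} with $\alpha=2^{-j}$, and write its accuracy as $C_12^{-j}$ with $C_1\ge1$. Let $\mathcal E^0=\{0\}$. The experts of level $j$ are the pairs $(\pi,\pi')\in\mathcal E^j\times\mathcal E^{j-1}$. Each predicts $\pi_t-\pi'_t$, with coordinates clipped at $3C_12^{-j}$. Let $f_t^j$ be the exponentially weighted average of these predictions, and let $f_t=\sum_jf_t^j$. All levels are updated with the linear loss $\ip{\zeta_t}{\cdot}$, where $\zeta_t$ is a subgradient of $\tilde\ell(\cdot,z_t)$ at $f_t$. Note that $\|\zeta_t\|_1\le2$. With $n$ experts and losses in $[-r,r]$, suitably tuned exponential weights have regret at most $r\sqrt{2T\log n}$ \cite[Theorem 2.2]{PLG}.

Given $\mu$ and the sequence, let $\pi^j\in\mathcal E^j$ approximate $\pi^{\mu,G}$. The clipping does not affect $\pi^j_t-\pi_t^{j-1}$. By convexity,
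\begin{align*}
\sum_{t=1}^T\big(\tilde\ell(f_t,z_t)-\tilde\ell(\pi^J_t,z_t)\big)
&\le\sum_{j=1}^J\sum_{t=1}^T\ip{\zeta_t}{f_t^j-(\pi^j_t-\pi_t^{j-1})}\\
&\le C\sum_{j=1}^J2^{-j}\sqrt{T\log(|\mathcal E^j||\mathcal E^{j-1}|)}\\
&\le C\sqrt T\,(BT)^{1/2-2^{-K}}\log^{5/2}T\,\sum_{j\ge1}2^{-j2^{-K}} .
\end{align*}
The series converges, and replacing $\pi^J$ by $\pi^{\mu,G}$ costs at most $4C_1$. Taking $G=0$ proves the bound for $\Samp_B$.

For $\Mean_B$ we use the Gumbel-max identity: if $G$ has independent standard Gumbel coordinates, then $\arg\max_i(\log p_i+G_i)$ has distribution $p$. Obtain $G'$ by clipping each coordinate at $\log T$ and rounding it toward zero to a multiple of $1/T$. The maximizer can change only if some $|G_i|$ exceeds $\log T$, or if two finite values $\log p_i+G_i$ are within $2/T$ of each other. The Gumbel density is bounded, so this has probability at most $C/T$, uniformly in $p$. Hence the posterior mean strategy of $\mu$ is always within $C/T$ of the finite average $\E_{G'}\pi^{\mu,G'}$. Run the above algorithm for each value of $G'$ and average the predictions with the same weights. Since $\ell$ is linear, the regret bound increases by at most a constant.
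\end{proof}

\end{document}
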